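# Learning To Coordinate Revisited: Short Proofs for Random Bits, Normal Forms, and Competency Isomorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain, Montagna, Simi and Sorbi showed that a coordinator with boundedly many random bits can succeed on a class that defeats every team of $m$ deterministic algorithmic coordinators. We give a short proof of the strongest form of this result. The class we obtain consists of total players, and the probabilistic coordinator is blind and memory limited. This answers a question of theirs.

We also give short proofs of their normal form theorem and their competency isomorphism theorem. The competence of any total coordinator is carried onto one fixed set by changing at most two values of a player at each input length. The same map yields the isomorphism of index sets.

## 1 Introduction

Montagna and Osherson [5] brought interaction into the learning theory of Gold [3] by means of the following game. In each round two *players* simultaneously announce a bit, each knowing the other's earlier bits. They *coordinate* if their bits agree from some round on. The problem is to determine which classes of partners a single player can coordinate with.

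Case et al. [1] proved three principal results about this game, named in the title of their paper. We reprove all three at full strength, one per section. The only earlier proofs we know of are those in [1], so we compare with these.

Section 3 shows that *random bits help*. Our Theorem 2 contains Theorems 3, 4, 6 and 7 of [1]. In the proof of the strongest of these, Theorem 7, each partner announces the index of a team and then diagonalizes against it using step-counted simulations. The probabilistic coordinator reads the announcement and treats small indices by a separate table. Our partners are instead defined by one two-case formula, with no announcements or step counting, and our coordinator ignores its input. It is asked in [1, Section 1] whether one class can serve for all success probabilities without giving up blindness and limited memory. Theorem 2 shows that it can.

Several ingredients are borrowed. Players that follow a short prefix with a constant occur in [1, Theorems 3 and 6]. A partner that diagonalizes until its opponent deviates occurs, for a single total opponent, in [1, Fact 5]. Lemma 1 is a form of the classical diagonal argument against predictors; a close relative, for finitely many total predictors, is in Legg [4, Theorem 6.1]. The simplification comes from fixing one diagonal sequence for the whole team in advance.

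Section 4 treats the *normal form* theorem [1, Theorem 18]. There we keep the original construction and only shorten its verification.

Section 5 treats the *competency isomorphism* theorem [1, Theorem 27]. The original map, like ours, is built one input length at a time and preserves the rounds of agreement. It uses a relabelling of strings that depends on four players, and an induction with several cases proves it invertible. We pass through a fixed target, using an operation that is visibly invertible. The idea of recording prediction errors in place of moves is familiar from predictive coding [2]. The index set version [1, Corollary 30], obtained there from a completeness theorem in a difference hierarchy, then follows directly.

The only results we quote are the $s^m_n$ theorem and Myhill's theorem, both in Corollary 6.

## 2 Mathematical preliminaries

For a binary string or infinite binary sequence $x$, we write $x\restriction n$ for its first $n$ bits. The length of a string $\sigma$ is $|\sigma|$, and $\sigma\subseteq x$ means that $\sigma$ is an initial segment of $x$.

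A *player*, or *coordinator*, is a partial function $\{0,1\}^*\to\{0,1\}$. When $F$ meets $G$, their moves in round $n=0,1,\dots$ are
$$R_{F,G}(n)=F(R_{G,F}\restriction n),\qquad R_{G,F}(n)=G(R_{F,G}\restriction n).$$
Play stops if a move is undefined. The players *coordinate*, or *learn* each other, if play never stops and their moves agree in all but finitely many rounds.

A player is *blind* if its move depends only on the length of its input. We identify an infinite sequence $z$ with the blind player $\sigma\mapsto z(|\sigma|)$. The *response* $M[z]$ of a player $M$ to $z$ is the sequence $M(z\restriction 0),M(z\restriction 1),\dots$, cut off before its first undefined term, if any.

A player is *$k$-memory limited* if its move on $\sigma$ depends only on the string formed by the last $\min(k,|\sigma|)$ bits of $\sigma$. The blind player $w0^\infty$ is $|w|$-memory limited.

A *probabilistic* player may also toss fair coins. We need only the players $PM_k$ that play a fresh random bit in each of the first $k$ rounds and $0$ afterwards. Thus $PM_k$ plays $w0^\infty$ with $w$ uniform in $\{0,1\}^k$. It is computable, blind and $k$-memory limited, and it uses $k$ random bits.

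A class $\mathcal C$ of computable players belongs to $\mathbf{Team}^1_m\mathbf{Coord}$ if there are $m$ partial computable players such that every member of $\mathcal C$ coordinates with at least one of them.

## 3 Probabilistic coordinators vs. deterministic teams

N.B. The team members in this section are algorithmic but may be partial.

**Lemma 1** *For any partial computable players $M_0,\dots,M_{m-1}$, there is a computable infinite sequence $z$ with which none of them coordinates.*

**Proof.** Say that $M_i$ *stalls* on a string $\rho$ if it is undefined on some $\sigma\subseteq\rho$. Choose $\rho$ on which as many of the $M_i$ as possible stall. By maximality, the others are defined on every extension of $\rho$. Extend $\rho$ to $z$ by setting, for $n\ge|\rho|$ and $i=n\bmod m$,
$$z(n)=\begin{cases}0,&\text{if $M_i$ stalls on $\rho$;}\\ 1-M_i(z\restriction n),&\text{otherwise.}\end{cases}$$
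The string $\rho$ and the list of players that stall on it are finite data, so $z$ is computable. Against $z$, each $M_i$ either has an undefined move or disagrees infinitely often. ∎

**Theorem 2** *For every $m\ge1$ there is a class $\mathcal C$ of total computable players such that:*

*(a) $\mathcal C\notin\mathbf{Team}^1_m\mathbf{Coord}$;*

*(b) $\mathcal C\in\mathbf{Team}^1_{m+1}\mathbf{Coord}$, as witnessed by blind, $\lceil\log_2(m+1)\rceil$-memory limited players; and*

*(c) for every $k$, the player $PM_k$ coordinates with each member of $\mathcal C$ with probability at least $(2^k-m)/2^k$.*

**Interpretation.** The class depends only on $m$, and any success probability $p<1$ is reached by taking $k$ large. This gives Theorems 6 and 7 of [1]. The case $m=1$ gives Theorems 3 and 4 of [1].

**Proof.** Let $\mathcal C$ consist of the total computable players that coordinate with all but at most $m$ of the eventually zero sequences.

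For (b), take any $m+1$ of the sequences $w0^\infty$ with $|w|=\lceil\log_2(m+1)\rceil$. For (c), at most $m$ of the $2^k$ equally likely sequences played by $PM_k$ fail against a given member of $\mathcal C$.

For (a), let a team $M_0,\dots,M_{m-1}$ be given, and take $z$ from Lemma 1. Define
$$F(\sigma)=\begin{cases}z(|\sigma|),&\text{if $\sigma\subseteq M_i[z]$ for some $i<m$;}\\ 0,&\text{otherwise.}\end{cases}$$
Each $M_i[z]$ is either a finite string or a computable infinite sequence. In both cases its set of initial segments is decidable, so $F$ is total and computable.

Against an infinite sequence other than the $m$ responses $M_i[z]$, the second clause applies from some round on. So $F$ coordinates with every eventually zero sequence except possibly these responses. Hence $F\in\mathcal C$.

Against $M_i$, by induction on the round, $F$ plays $z$ and $M_i$ plays $M_i[z]$ for as long as play continues. By the choice of $z$, no $M_i$ coordinates with $F$. ∎

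Furthermore, the use of nonuniform finite data cannot be avoided when the class consists of total players. Every uniformly computable class of total players is learned by a single total computable player [5, p. 367].

## 4 Normal forms for total computable players

N.B. All players in this section are total and computable.

**Definition 3** Let $C:\mathbb N^2\to\{0,1\}$ be total and computable, and call $n\mapsto C(i,n)$ its $i$-th *row*. We call $C$ a *dense enumeration* if every string is extended by some row. In that case the player $\mathrm{LE}(C)$ is given by $\mathrm{LE}(C)(\sigma)=C(i,|\sigma|)$, where row $i$ is the first to extend $\sigma$.

For a player $P$ and a string $\tau$, let $P_\tau$ be the infinite extension of $\tau$ satisfying $P_\tau(n)=P(P_\tau\restriction n)$ for all $n\ge|\tau|$. Let $\mathcal P(C)$ be the class of players $S$ such that $R_{S,\mathrm{LE}(C)}=\mathrm{LE}(C)_\tau$ for some $\tau$.

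**Theorem 4** *(a) Every player $P$ equals $\mathrm{LE}(C)$ for some dense enumeration $C$.*

*(b) A class of players is learned by a single player if and only if it is contained in $\mathcal P(C)$ for some dense enumeration $C$.*

**Proof.** (a) Take as rows the sequences $P_\tau$, with the strings $\tau$ in length-lexicographic order. Any $\sigma$ is extended by $P_\sigma$. So $C$ is dense, and the first row $P_\tau$ extending $\sigma$ has $|\tau|\le|\sigma|$. Therefore $\mathrm{LE}(C)(\sigma)=P_\tau(|\sigma|)=P(\sigma)$.

(b) Given players $S$ and $P$, put $x=R_{S,P}$. They coordinate exactly when $x(n)=P(x\restriction n)$ for all large $n$, that is, when $x=P_\tau$ for some $\tau$. So $\mathcal P(C)$ is the class of all players learned by $\mathrm{LE}(C)$, and (b) follows from (a). ∎

## 5 Topological and computable isomorphisms of competence classes

Let $\mathcal X=\{0,1\}^{\{0,1\}^*}$ be the Cantor space of all total players, computable or not. The *competence* of $P\in\mathcal X$ is
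$$\mathrm{TSCOPE}(P)=\{S\in\mathcal X: P\text{ learns }S\}.$$
A map $H:\mathcal X\to\mathcal X$ is *$P$-computable* if one oracle machine computes $H(S)$ from $S$ and $P$, for every $S$. The definition of *$P,Q$-computable* is analogous. Such maps are continuous, since a halting computation makes finitely many queries.

**Theorem 5** *For any total players $P$ and $Q$, some homeomorphism $H$ of $\mathcal X$ maps $\mathrm{TSCOPE}(P)$ onto $\mathrm{TSCOPE}(Q)$, and both $H$ and $H^{-1}$ are $P,Q$-computable. In particular, both are computable if $P$ and $Q$ are.*

**Proof.** View $S\in\mathcal X$ as a sequence of finite *tables* $S_0,S_1,\dots$, where $S_n$ is the restriction of $S$ to strings of length $n$. Given $P$, the tables $S_0,\dots,S_{n-1}$ determine the first $n$ rounds of play between $S$ and $P$. They therefore determine both $P$'s past moves and its next move,
$$u_n=R_{P,S}\restriction n,\qquad b_n=R_{P,S}(n).$$
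The players agree in round $n$ exactly when $S_n(u_n)=b_n$.

Define $T=H_P(S)$ by the following rule.

> To obtain $T_n$ from $S_n$, exchange the entries at $u_n$ and $0^n$, and then add $b_n$ modulo 2 to the entry at $0^n$.

For fixed $u_n$ and $b_n$ this rule permutes the set of all tables on $\{0,1\}^n$: it is undone by performing the two steps in reverse order. Moreover, $u_n$ and $b_n$ are computed from $P$ and the *earlier* tables of $S$. So every $T\in\mathcal X$ has exactly one preimage $S$, whose tables are computed from $T$ and $P$ one after another. Thus $H_P$ is a bijection, $P$-computable in both directions.

By construction, $T(0^n)=0$ exactly when $S$ and $P$ agree in round $n$. Hence $H_P$ maps $\mathrm{TSCOPE}(P)$ onto
$$\{T\in\mathcal X: T(0^n)=0\text{ for all but finitely many }n\}.$$
This set does not depend on $P$. Take $H=H_Q^{-1}\circ H_P$. ∎

For the effective version, fix a standard numbering $(\varphi_e)_{e\in\mathbb N}$ of the partial computable players, and let
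$$\mathrm{IND}(P)=\{e:\varphi_e\text{ is total and }P\text{ learns }\varphi_e\}.$$
We use two textbook facts [6].

- *The $s^m_n$ theorem, in one-one form.* For any uniformly partial computable family $(\psi_e)$ of players, there is an injective total computable $h$ with $\varphi_{h(e)}=\psi_e$ for all $e$.
- *Myhill's theorem.* If each of two subsets of $\mathbb N$ is one-one reducible to the other, then a computable permutation of $\mathbb N$ maps one onto the other.

**Corollary 6** *For total computable players $P$ and $Q$, a computable permutation of $\mathbb N$ maps $\mathrm{IND}(P)$ onto $\mathrm{IND}(Q)$.*

**Proof.** Take $H$ from Theorem 5. To compute $\psi_e(\sigma)$, wait for $\varphi_e(\sigma)$ to halt, and then run the machine for $H$ on $\sigma$, answering its queries by running $\varphi_e$. If $\varphi_e$ is total, then $\psi_e=H(\varphi_e)$. If $\varphi_e$ is not total, neither is $\psi_e$. So the function $h$ from the $s^m_n$ theorem is a one-one reduction of $\mathrm{IND}(P)$ to $\mathrm{IND}(Q)$. Exchanging $P$ and $Q$ gives the reverse reduction, and Myhill's theorem applies. ∎
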